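# A Short Proof of Sign Recovery for the Weighted Elastic Net Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hong and Zhang stated that the weighted elastic net recovers the signs of a regression vector with $s$ nonzero entries out of $p$ with probability at least $1-2/p^2$. The setting is a fixed design, fixed weights and Gaussian noise, with conditions on the design, the penalty level and the smallest coefficient. We give a short, self-contained proof that expands two squares and takes one union bound. Under their hypotheses, including their standing bound on the column norms, the failure probability is at most $p^{-12}+(p-s)^{-15}$. This gives their conclusion, with their constants, whenever $p-s\ge p^{2/15}$. Some restriction is necessary: we show that the printed statement is false when $p-s$ is fixed and $p$ is large. If $\log p$ replaces $\log(p-s)$ in the penalty condition, the conclusion holds for all $1\le s<p$.

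**Key words:** weighted elastic net, sign recovery, ridge regression, irrepresentable condition, variable selection

**AMS subject classification:** 62J05, 62J07

## 1. Introduction

Imaging mass spectrometry records thousands of ion intensities at each pixel of a tissue section, and only a few of them are expected to indicate disease. Finding those few is a variable selection problem with many more predictors than observations. For this purpose Hong and Zhang [4] introduced the weighted elastic net (WEN), in which each predictor carries its own weight in both penalties of the elastic net [14]. Their main result [4, Theorem 2] gives conditions under which every estimated coefficient has the correct sign, zeros included, with probability at least $1-2/p^2$.

The proofs known to us for results of this type share one plan. They characterize sign recovery through the Karush-Kuhn-Tucker (KKT) conditions and solve for the coefficients and a subgradient. They then analyze two families of random variables by separate calculations, one for the active predictors and one for the inactive predictors.

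In this paper, we begin instead with a ridge regression of the noise on the active predictors. Its fit and its residual have a nonnegative inner product, and this one fact bounds the variances in both families. A second expansion of a square shows that the usual candidate is the only minimizer. No result from convex analysis, matrix decomposition or maximal inequality is used.

The theorem cannot be proved exactly as printed, because it fails when almost all predictors are active. Under its hypotheses we prove a bound for all $1\le s<p$, and this bound yields $1-2/p^2$ when $p-s\ge p^{2/15}$. That range includes every case covered by the argument in [4], and every problem in which $p$ exceeds twice the sample size. For each value of $p-s$, we prove or refute the printed bound for all $p$ with at most one exception.

Section 2 recalls the model, the hypotheses and earlier work. Section 3 contains the whole proof. Section 4 gives the counterexamples and compares the proof with earlier ones.

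## 2. Sparse Regression Models and Selection Conditions

Consider the linear model

$$\mathbf y=\mathbf X\beta^*+\epsilon,\qquad \epsilon\sim N(0,\sigma^2\mathbf I_n),\quad \sigma>0, \tag{2.1}$$

where $\mathbf X=[\mathbf x_1,\dots,\mathbf x_p]$ is a fixed $n\times p$ matrix. Let $S$ be the support of $\beta^*$, and suppose that $s=|S|$ satisfies $1\le s<p$. A subscript $S$ denotes restriction to these indices, and $\mathbf C_{11}=\mathbf X_S^T\mathbf X_S/n$.

Fix $\lambda_1>0$, $\lambda_2\ge0$ and $\mathbf W=\operatorname{diag}[w_1,\dots,w_p]$ with nonrandom weights $w_j>0$. A WEN estimator $\hat\beta$ is a minimizer of

$$F(\beta)=\frac1{2n}\|\mathbf y-\mathbf X\beta\|_2^2+\lambda_1\|\mathbf W\beta\|_1+\frac{\lambda_2}2\|\mathbf W\beta\|_2^2. \tag{2.2}$$

This is the criterion (3.2) of [4] divided by $n$.

The Lasso [7] is the case $\mathbf W=\mathbf I$, $\lambda_2=0$. Its selection accuracy is governed by the irrepresentable condition; see Zhao and Yu [11]. The method of writing down a candidate supported on $S$ and verifying its optimality appears in Fuchs [3]. Wainwright [8, 9] developed it into the primal-dual witness method. The corresponding condition for the elastic net was studied by Yuan and Lin [10] and by Jia and Yu [5]. Zhou, van de Geer and Bühlmann [12, Lemma 8.2] treated the weighted Lasso, and [4] adapts their argument. Later work on variants of the elastic net [13, 6] keeps the KKT approach.

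To state the hypotheses of [4], put

$$\mathbf D=\lambda_2\mathbf W_S^2,\qquad \mathbf b=\mathbf W_S\operatorname{sgn}(\beta_S^*),\qquad \mathbf d=(\mathbf C_{11}+\mathbf D)^{-1}(\lambda_1\mathbf b+\mathbf D\beta_S^*). \tag{2.3}$$

The inverse exists under (A1) below. Let $\beta_{\min}$ and $\beta_{\max}$ be the smallest and largest values of $|\beta_j^*|$ on $S$. Let $w_{\max}=\max_{j\in S}w_j$ and $w_{\min}=\min_{j\in S^c}w_j$, and fix $0<\eta<1$.

**(A1)** The smallest eigenvalue of $\mathbf C_{11}$ is at least $\lambda_0>0$, and $\|\mathbf x_j\|_2\le c_0\sqrt n$ for all $j$.

**(A2)** $\ |\mathbf x_j^T\mathbf X_S\mathbf d|/n\le(1-\eta)\lambda_1w_j$ for all $j\in S^c$.

**(A3)** $\ \displaystyle \beta_{\min}>\max\Big\{\frac{4c_0\sigma}{\lambda_0}\sqrt{\frac{6s\log p}{n}},\ \frac{2\sqrt s\,(\lambda_1w_{\max}+\lambda_2w_{\max}^2\beta_{\max})}{\lambda_0}\Big\}$.

**(A4)** $\ \displaystyle \lambda_1w_{\min}\ge\frac{4c_0\sigma}{\eta}\sqrt{\frac{2\log(p-s)}{n}}$.

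Theorem 2 of [4] asserts that these conditions imply

$$P[\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)]\ge1-\frac2{p^2}. \tag{2.4}$$

Two points of reading need comment. First, the factor $1/n$ is sometimes omitted in [4]. We normalize $\mathbf C_{11}$ as equations (2.5) and (3.7) of that paper require. Its version of (A2) lacks the division by $n$; read literally, that version implies ours and is therefore also covered. Second, [4] takes $c_0=\max_{j\in S^c}\|\mathbf x_j\|_2/\sqrt n$, and assumes in the text before the theorem that $c_0\sqrt n$ bounds the norm of every column. We have included this standing assumption in (A1). Section 4.1 shows that it cannot simply be dropped.

## 3. Sign Recovery for the Weighted Elastic Net

Assume (A1)–(A3) throughout this section. Let $\mathbf z$ and $\mathbf r$ be the coefficient vector and the residual of the ridge regression of $\epsilon$ on $\mathbf X_S$:

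$$\mathbf z=\tfrac1n(\mathbf C_{11}+\mathbf D)^{-1}\mathbf X_S^T\epsilon,\qquad \mathbf r=\epsilon-\mathbf X_S\mathbf z,\qquad\text{so that}\qquad \tfrac1n\mathbf X_S^T\mathbf r=\mathbf D\mathbf z. \tag{3.1}$$

**Lemma 1.** *Suppose that*

$$|z_j|<\beta_{\min}/2\quad(j\in S),\qquad |\mathbf x_j^T\mathbf r|/n<\eta\lambda_1w_j\quad(j\in S^c). \tag{3.2}$$

*Then $F$ has a unique minimizer, and its sign vector is $\operatorname{sgn}(\beta^*)$.*

**Proof.** Define $\tilde\beta$ by $\tilde\beta_S=\beta_S^*+\mathbf z-\mathbf d$ and $\tilde\beta_{S^c}=0$. By (A1) and (A3),

$$\|\mathbf d\|_2\le\|\lambda_1\mathbf b+\mathbf D\beta_S^*\|_2/\lambda_0<\beta_{\min}/2,$$

so $\operatorname{sgn}(\tilde\beta)=\operatorname{sgn}(\beta^*)$.

Put $\mathbf g=\mathbf X^T(\mathbf y-\mathbf X\tilde\beta)/n-\lambda_2\mathbf W^2\tilde\beta$. Since $\mathbf y-\mathbf X\tilde\beta=\mathbf r+\mathbf X_S\mathbf d$, conditions (A2) and (3.2) give $|g_j|<\lambda_1w_j$ for $j\in S^c$. On $S$, equations (3.1) and (2.3) give

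$$\mathbf g_S=\mathbf D\mathbf z+\mathbf C_{11}\mathbf d-\mathbf D(\beta_S^*+\mathbf z-\mathbf d)=\lambda_1\mathbf b.$$

In particular, $\mathbf g^T\tilde\beta=\lambda_1\|\mathbf W\tilde\beta\|_1$. For any $\beta=\tilde\beta+\mathbf v$, expanding the squares in (2.2) therefore yields

$$F(\beta)-F(\tilde\beta)=\frac1{2n}\|\mathbf X\mathbf v\|_2^2+\frac{\lambda_2}2\|\mathbf W\mathbf v\|_2^2+\sum_{j=1}^p\big(\lambda_1w_j|\beta_j|-g_j\beta_j\big). \tag{3.3}$$

Every term on the right is nonnegative. If all of them vanish, then $\beta_{S^c}=0$ and $\mathbf X_S\mathbf v_S=0$, so $\mathbf v=0$ by (A1). ∎

We next control all $p$ quantities in (3.2) together. By (3.1) and (A1), every $\epsilon\in\mathbb R^n$ satisfies

$$\|\epsilon\|_2^2=\|\mathbf r\|_2^2+2n\,\mathbf z^T\mathbf D\mathbf z+\|\mathbf X_S\mathbf z\|_2^2\ \ge\ \|\mathbf r\|_2^2+n\lambda_0\|\mathbf z\|_2^2. \tag{3.4}$$

Hence each of

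$$\xi_j=\sqrt{n\lambda_0}\,z_j\quad(j\in S),\qquad \xi_j=\frac{\mathbf x_j^T\mathbf r}{c_0\sqrt n}\quad(j\in S^c)$$

is a linear form in $\epsilon$ with $|\xi_j|\le\|\epsilon\|_2$. Its coefficient vector thus has length at most one, so $\xi_j$ is a centered Gaussian variable with variance at most $\sigma^2$. With $\phi$ the standard normal density, we obtain for $t\ge0$

$$P[\,|\xi_j|\ge\sigma t\,]\le Q(t):=2\int_0^\infty\phi(t+u)\,du\le e^{-t^2/2}, \tag{3.5}$$

where the last step uses $\phi(t+u)\le e^{-t^2/2}\phi(u)$.

The main result now follows from a union bound.

**Theorem 2.** *Assume (A1)–(A3), and let $\tau=\eta\lambda_1w_{\min}\sqrt n/(c_0\sigma)$. With probability at least*

$$1-p^{-12}-(p-s)\,Q(\tau), \tag{3.6}$$

*the WEN estimator is unique and $\operatorname{sgn}(\hat\beta)=\operatorname{sgn}(\beta^*)$. In particular:*

*(i) Under (A4), this probability is at least $1-p^{-12}-(p-s)^{-15}$. Thus (2.4) holds whenever $p-s\ge p^{2/15}$.*

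*(ii) If (A4) holds with $\log p$ in place of $\log(p-s)$, then (2.4) holds for all $1\le s<p$.*

**Proof.** The diagonal entries of $\mathbf C_{11}$ lie between $\lambda_0$ and $c_0^2$, so $\lambda_0\le c_0^2$. Then (A3) gives $\sqrt{n\lambda_0}\,\beta_{\min}/2\ge\sigma\sqrt{24s\log p}$. Consequently (3.2) can fail only if $|\xi_j|\ge\sigma\sqrt{24s\log p}$ for some $j\in S$, or $|\xi_j|\ge\sigma\tau$ for some $j\in S^c$. By (3.5), the probability of this is at most

$$s\,p^{-12s}+(p-s)Q(\tau)\le p^{-12}+(p-s)Q(\tau).$$

Lemma 1 now gives (3.6). In case (i), $\tau^2\ge32\log(p-s)$, so $Q(\tau)\le(p-s)^{-16}$. In case (ii), $Q(\tau)\le p^{-16}$ in the same way. ∎

The condition in (i) is mild. It holds whenever $p\ge3$ and $s\le p/2$, because then $(p/2)^{15}\ge p^2$. Since (A1) forces $s\le n$, it is automatic for $p>2n$. It therefore holds in the regime $p\gg n$ for which the model was designed.

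## 4. Counterexamples and Comparison

The material in this section is not needed for Theorem 2. It shows how much of the printed statement can be true, and which steps of the earlier proofs have been removed.

### 4.1. The Range of the Printed Bound

The proof in [4] uses the inequality $1/(2(p-s)^3)\le1/p^2$ for all $s<p$. This inequality requires $2(p-s)^3\ge p^2$, which forces $p-s\ge2$ and hence $(p-s)^{15}\ge p^2$. So Theorem 2(i) covers every case in which that step is valid. The next result shows that no other argument could give (2.4) for all $s<p$.

Let $\pi(p,s)$ be the supremum, over all problems with the given $p$ and $s$ that satisfy (A1)–(A4), of the probability that some minimizer of $F$ has the wrong sign vector.

**Proposition 3.** *Let $m=p-s$, $t_m=\sqrt{32\log m}$ and $\delta_m=mQ(t_m)$. Then*

$$\frac{\delta_m}{1+\delta_m}\le1-\big(1-Q(t_m)\big)^m\le\pi(p,s)\le\delta_m+p^{-12}. \tag{4.1}$$

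**Proof.** The last inequality follows from (3.6), since (A4) says that $\tau\ge t_m$. The first follows from $(1-q)^m(1+mq)\le(1-q^2)^m\le1$ for $0\le q\le1$.

For the middle inequality, fix $t>t_m$. Take $n\ge p$, $\mathbf X^T\mathbf X=n\mathbf I_p$, $\mathbf W=\mathbf I_p$, $c_0=\lambda_0=\sigma=1$, and

$$\lambda_1=\frac t{\sqrt n},\qquad \lambda_2=\frac1{4\sqrt s},\qquad \frac{t_m}t<\eta<1.$$

Let $\beta_j^*=B>0$ for all $j\in S$. Conditions (A1) and (A4) hold, the left side of (A2) is zero, and (A3) holds for large $B$. Up to a constant,

$$F(\beta)=\sum_{j=1}^p\Big(\frac{1+\lambda_2}2\beta_j^2-\frac{\mathbf x_j^T\mathbf y}n\beta_j+\lambda_1|\beta_j|\Big).$$

Thus $\hat\beta_j=0$ exactly when $|\mathbf x_j^T\mathbf y|/\sqrt n\le t$. For $j\in S^c$, the variables $\mathbf x_j^T\mathbf y/\sqrt n$ are independent standard normals. Sign recovery therefore has probability at most $(1-Q(t))^m$. Now let $t\downarrow t_m$. ∎

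For $m=1$, (4.1) gives $\pi(p,p-1)=1$, so the printed statement fails for every $p\ge2$. For general $m$, it gives two conclusions.

- If $p^2\le2/\delta_m-1$, then $\pi(p,s)\le2/(p^2+1)+p^{-12}\le2/p^2$. The printed statement is true, and Theorem 2 proves it.
- If $p^2>2/\delta_m+2$, then $\pi(p,s)>2/p^2$. The printed statement is false.

The remaining interval for $p^2$ has length 3, so it contains the square of at most one integer $p\ge2$. We do not decide (2.4) at that value, if it exists, although (4.1) still applies there.

The same example explains why the active columns appear in (A1). Multiply the inactive columns, $\lambda_1$ and $B$ by a small $c>0$. Then (A2)–(A4) remain true with $\lambda_0=1$ and $c_0=\max_{j\in S^c}\|\mathbf x_j\|_2/\sqrt n=c$. For $j\in S$, the event $\hat\beta_j>0$ requires $cB+\mathbf x_j^T\epsilon/n>0$, and the probability of this tends to $1/2$ as $c\to0$. So (2.4) fails for every $p\ge3$ if $c_0$ is unrelated to the active columns. Our proof uses the bound on those columns only through $\lambda_0\le c_0^2$. Without that bound, it still gives (3.6) with $s\,p^{-12sc_0^2/\lambda_0}$ in place of $p^{-12}$.

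### 4.2. Comparison with Earlier Proofs

The simplest earlier argument of this kind that we know is Wainwright's fixed-design proof for the Lasso [8, Section 2]. Jia and Yu [5] follow the same plan for the elastic net. Table 1 sets the steps of [8] and [4] beside those of Section 3.

**Table 1.**

| Step | Lasso [8] | WEN [4] | WEN, Section 3 |
|---|---|---|---|
| Optimality | Lemma from convex optimality conditions | Lemma from KKT conditions | Identity (3.3) |
| Uniqueness | Further argument, given in [9] | Not discussed | Same identity |
| Noise on $S$ | Diagonal of the inverse Gram matrix | Matrix $\infty$-norms and an auxiliary event | Inequality (3.4) |
| Noise on $S^c$ | Spectrum of a projection | Singular value decomposition | Same inequality |
| Probability | Bound on Gaussian maxima, applied twice | A lemma of [12] and a separate tail estimate | One union bound |

Several ingredients of our proof are classical. The vector $\tilde\beta$ is the candidate of [4], and is the weighted form of the one in [3, 5, 8]. Identity (3.3) proves directly the part of the optimality conditions that is needed. It is an instance of the splitting into a Bregman distance and a Taylor remainder used by Bredies and Lorenz [1], and a similar expansion is used for the Lasso by Candès and Plan [2]. Inequality (3.4) rests on the familiar fact that a ridge fit is firmly nonexpansive.

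The simplification comes from writing everything in terms of the ridge decomposition (3.1). When $\lambda_2>0$, the hat matrix is not a projection and the covariance of $\mathbf z$ is a product of three matrices, so the two variance calculations for the Lasso do not carry over unchanged. Inequality (3.4) replaces both by one line, for all $\lambda_2\ge0$ and all positive weights, without computing either covariance.
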